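# Square Integrable Multipliers for Optimal Control Problems with Regular First-order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with a compact control set, endpoint inequality constraints, and dynamics and state inequality constraints of class $C^3$. Suppose that at most one state constraint is active at a time, and that it satisfies a pointwise regularity condition of Gamkrelidze's type. We prove that an optimal solution then has state-constraint multipliers which are square integrable, apart from atoms at the two end times. No convexity or Legendre condition is assumed, the optimal control is only measurable, and the contact set is arbitrary. Examples with $C^\infty$ data show that the exponent 2 cannot be raised, and that every exponent greater than 1 can fail for a non-optimal solution of the maximum principle.

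**Key Words.** Optimal control, State constraint, Adjoint variable, Square integrable multiplier, Second variation

## 1. Introduction

The study of necessary conditions under state constraints goes back to Gamkrelidze [1]. In the general form due to Dubovitskii and Milyutin [2] the multiplier of a state constraint is a measure, and much work has been devoted to its regularity. For regular first-order constraints it has a bounded density under strong convexity or the strengthened Legendre condition [3–6]. Without such a condition, the closest results known to us give continuity of its distribution function [5,7] and Hölder continuity with exponent $1/2$ [5].

Nagahisa [8] reached a different conclusion, also without convexity: the multiplier is a *square integrable* function, apart from atoms at the end times. His hypothesis is not pointwise. It requires that every polynomial perturbation of the linearized constraints can be met by a state variation of comparable $L^2$ norm. The exponent 2 thus enters his theorem through the choice of a norm. We ask whether it belongs to the control problem itself: under the classical pointwise regularity alone, how integrable is the multiplier of an optimal solution?

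We show that the exponent is exactly 2. We assume a compact control set, inequality endpoint constraints, and dynamics and state constraints of class $C^3$. We call a time regular if at most one constraint is active and Gamkrelidze's condition holds at every control value whose velocity is tangent to that constraint. Given a compact set of regular times, an optimal solution has multipliers that are square integrable on this set, end times excepted. If all times are regular, the adjoint variable belongs to $W^{1,2}(0,T)$, which implies both absolute continuity and the Hölder exponent $1/2$.

This cannot be deduced from the maximum principle, since it is false for extremals. Our proof uses the second variation of smoothed problems. It draws on the monotonicity of Jacobi curves [9], dissipation inequalities [10], the change of time of [2], and the integration by parts behind the Cramér–Rao inequality.

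In section 2, we prove an estimate for non-negative quadratic functionals. In section 3, we formulate the problems. In section 4, we define regular times and estimate the multipliers of approximating problems. In section 5, we prove the necessary conditions. In section 6, we give the two examples.

## 2. Preliminary Results

In this section, we prove an energy estimate whose constant does not depend on the size or smoothness of the leading coefficients.

Let $Z\subset R$ be compact, with $t_-=\min Z<t_+=\max Z$. Let $E$ be a real Hilbert space, let $\mathscr V$ be a linear subspace of $L^2([t_-,t_+];E)$, and let $A,B:\mathscr V\to L^2([t_-,t_+];R^d)$ be linear. We assume that, for $s<t$ in $Z$, multiplication by the indicator of $[s,t]$ maps $\mathscr V$ into itself and commutes with $A$ and $B$. Its range is denoted by $\mathscr V(s,t)$.

A *path* of $e\in\mathscr V$ is an absolutely continuous pair $\varphi=(\xi,\pi)$ with $\xi'=Ae$ and $\pi'=Be$. The path vanishing at $t_-$ is denoted by $\varphi_e=(\xi_e,\pi_e)$.

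**Condition 1.** The number $K\ge t_+-t_-$ satisfies

$$\int_{t_-}^{t_+}\bigl(|e|^2+2\xi_e\cdot Be+K|\xi_e|^2\bigr)\ge0\quad\text{whenever } e\in\mathscr V,\ \xi_e(t_+)=0.\tag{1}$$

**Lemma 1.** Suppose that Condition 1 holds. Let $\bar e\in\mathscr V$ be such that $A\bar e$ and $B\bar e$ are bounded, and let it have a path $\bar\varphi=(\bar\xi,\bar\pi)$ with

$$|\bar\varphi|\le K,\qquad\int_s^t\bigl(|\bar e|^2+2\bar\xi\cdot B\bar e\bigr)\le K\quad\text{for all } s<t\text{ in }Z.\tag{2}$$

Then $\int_Z|\bar e|^2$ is bounded by a number depending only on $d$ and $K$.

**Proof.** Put $L=(d+1)(1+2K^2)$. Call an interval $[s,t]$ with ends in $Z$ *good* if

$$\int_s^t\bigl(|e|^2+2\xi_e\cdot Be+2K|\xi_e|^2\bigr)+L|\varphi_e(t)|^2\ge0\quad\text{for all }e\in\mathscr V(s,t),\tag{3}$$

and *bad* otherwise.

We first show that there are no $d+1$ non-overlapping bad intervals. Otherwise, take elements $e_k$ violating (3) on such intervals $[s_k,t_k]$. After multiplying them by scalars, not all zero, we have $\sum\xi_{e_k}(t_k)=0$. Put $e=\sum e_k$ and $\Sigma=\sum|\varphi_{e_k}(t_k)|^2$. On $[s_k,t_k]$ we have $\xi_e=\xi_{e_k}+c_k$ with a constant $c_k$, and off these intervals $\xi_e$ is locally constant. All these constants have norm at most $\sum|\xi_{e_k}(t_k)|$. Hence their squared norms, and also $2\sum c_k\cdot\pi_{e_k}(t_k)$, are at most $(d+1)\Sigma$. The left side of (1) is therefore at most the sum of the left sides of (3) for the $e_k$. This sum is negative, a contradiction.

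Let $\kappa>0$. Partition $[t_-,t_+]$ by the least and greatest points of the non-empty sets $Z\cap[i\kappa,(i+1)\kappa]$. Each step either is *short*, that is, of length at most $\kappa$, or has no point of $Z$ in its interior. Starting at $t_-$, add steps until their union first becomes bad, set the last step aside, and start again after it. In this way at most $d$ steps are set aside, and the others form at most $d+1$ good intervals.

Fix one of these good intervals, and let $t^*$ be its right end. For partition points $s\le t$ in it, and $\varphi_0=(\xi_0,\pi_0)\in R^{2d}$, $e\in\mathscr V(s,t)$, write $\varphi=(\xi,\pi)=\varphi_0+\varphi_e$ and

$$I_s^t(\varphi_0,e)=\int_s^t\bigl(|e|^2+2\xi\cdot Be+4K|\xi|^2\bigr).$$

Define

$$V_s(\varphi_0)=\inf_{e\in\mathscr V(s,t^*)}\bigl\{I_s^{t^*}(\varphi_0,e)+(2L+2)|\varphi(t^*)|^2\bigr\}.$$

We have

$$|V_s(\varphi_0)|\le L_1|\varphi_0|^2,\qquad L_1=2L+3+4K^2.\tag{4}$$

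The upper bound follows by taking $e=0$. The lower bound follows from (3) and the inequalities

$$2|\xi|^2\ge|\xi_e|^2-2|\xi_0|^2,\qquad 2|\varphi|^2\ge|\varphi_e|^2-2|\varphi_0|^2,\qquad 2\xi_0\cdot\pi_e\ge-|\xi_0|^2-|\pi_e|^2.$$

Being a finite partial infimum of a quadratic form, $V_s$ is a quadratic form on $R^{2d}$.

For a step $[s,t]$, concatenation shows that the quadratic form

$$D(\varphi_0,e)=I_s^t(\varphi_0,e)+V_t(\varphi(t))-V_s(\varphi_0)$$

is non-negative on $R^{2d}\times\mathscr V(s,t)$. Restricting $\bar e$ to the step, we obtain

$$D(0,\bar e)\le2D(\bar\varphi(s),\bar e)+2D(\bar\varphi(s),0).\tag{5}$$

We sum (5) over the steps of the good interval. The terms $D(\bar\varphi(s),\bar e)$ telescope, and by (2) and (4) their sum is at most $K+4K^4+2L_1K^2$. Since $D(\cdot,0)$ is non-negative, $D(\bar\varphi(s),0)$ is at most $K^2$ times its trace. This trace equals

$$4dK(t-s)+\operatorname{tr}V_t-\operatorname{tr}V_s,$$

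so the traces sum to at most $4d(K^2+L_1)$.

Finally, $D(0,\bar e)\ge0$ on every step, and $D(0,\bar e)\ge\int_s^t|\bar e|^2-C(t-s)^2$, where $C$ depends on $\bar e$ but not on $\kappa$. The short steps cover $Z$ up to a finite set, and those set aside have total length at most $d\kappa$. Letting $\kappa\to0$ proves the lemma. □

## 3. Formulation of Optimal Control Problems

In this section, we state the problems and the assumptions used throughout.

Let $U\subset R^m$ be non-empty and compact, let $D\subset R^n$ be open, and let $J$ be an open interval containing $0$. Let $f(x,v,t)$ be of class $C^3$ near $D\times U\times J$. Let $h_1,\dots,h_s$ be of class $C^3$ on $D$, and let $g_0,\dots,g_l$ be of class $C^1$ on $D\times D$. Gradients and adjoint variables are row vectors. The gradients of $g_i$ in its two arguments are denoted by $\partial_0g_i$ and $\partial_1g_i$.

An *admissible solution* on $[0,T]\subset J$, $T>0$, consists of an absolutely continuous $x:[0,T]\to D$ and a measurable $u:[0,T]\to U$ with $x'=f(x,u,t)$ almost everywhere. It is *feasible* if

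$$h_j(x(t))\le0\quad(0\le t\le T,\ 1\le j\le s),\qquad g_i(x(0),x(T))\le0\quad(1\le i\le l).$$

We consider two problems.

(OCP) *For given $T$, minimize $g_0(x(0),x(T))$ over the feasible solutions.*

(TOCP) *Minimize $T$ over the feasible solutions.*

A solution that minimizes $g_0$ with $T$ free, as in [8], also solves (OCP) for its own $T$.

Let $(\hat x,\hat u)$ be optimal on $[0,T]$. For (OCP), we normalize the optimal value to $0$ and let $i$ range over $0,\dots,l$. For (TOCP), we let $i$ range over $1,\dots,l$. We use only the following consequence of optimality.

(O) *No admissible solution on $[0,T]$ in some uniform neighborhood of $\hat x$ has $g_i(x(0),x(T))<0$ for all $i$ and $h_j(x(t))<0$ for all $j,t$.*

For (TOCP) this holds because such a solution would remain feasible if stopped slightly before $T$.

We write

$$\hat Z_j=\{t:h_j(\hat x(t))=0\},\qquad\Gamma_j(x,v,t)=\nabla h_j(x)f(x,v,t).$$

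A *system of multipliers* for a feasible $(\hat x,\hat u)$ consists of numbers $\eta_i\ge0$, finite non-negative measures $\mu_j$ on $[0,T]$, and a function $\psi$ of bounded variation, with the following properties. The $g_i$ and their gradients are evaluated at $(\hat x(0),\hat x(T))$.

(M1) The $\eta_i$ and $\mu_j$ are not all zero, $\eta_ig_i=0$ for $i\ge1$, and $\mu_j$ is supported in $\hat Z_j$.

(M2) $\psi(0)=-\sum\eta_i\partial_0g_i$, and for $0\le t\le T$,

$$\psi(t)=\sum_i\eta_i\partial_1g_i+\int_t^T\psi f_x(\hat x,\hat u,\cdot)+\sum_j\int_{[t,T]}\nabla h_j(\hat x)\,d\mu_j.$$

(M3) $\psi(t)f(\hat x(t),\hat u(t),t)=\min_{v\in U}\psi(t)f(\hat x(t),v,t)$ for almost all $t$.

## 4. Regular Times and Approximating Problems

In this section, we define regular times and construct approximate multipliers which are bounded in $L^2$ near them.

A smooth, compactly supported vector field $X$ on $R^m$ is called *tangent to $U$* if its flow $\exp(\theta X)$ preserves $U$ for all real $\theta$.

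**Definition 1.** A time $t\in[0,T]$ is *regular* if it belongs to no $\hat Z_j$, or if it belongs to exactly one $\hat Z_j$ and the following holds.

(R) For each $v\in U$ with $\Gamma_j(\hat x(t),v,t)=0$, there is a field $X$ tangent to $U$ with $\partial_v\Gamma_j(\hat x(t),v,t)X(v)\ne0$.

Suppose that $U$ is given by smooth inequalities with linearly independent active gradients. Taking the active functions as local coordinates, we see that (R) says that $\partial_v\Gamma_j$ is linearly independent of these gradients. This is Gamkrelidze's condition, imposed at all zeros of $\Gamma_j$ in $U$. In the example of [8, section 6], $U=[-1,1]$ and $\Gamma_j=\pm v$, so every time is regular.

In the rest of this section, $(\hat x,\hat u)$ is optimal and $S$ is a compact set of regular times. We discard the constraints with $\hat Z_j=\varnothing$, since they hold strictly near $\hat x$.

We enlarge the state to $z=(x,\tau,q)\in R^d$, $d=n+1+n^2$, and put

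$$\tilde f(z,v)=\bigl(f(x,v,\tau),\,1,\,f_x(x,v,\tau)\bigr),\qquad\hat z(t)=\Bigl(\hat x(t),\,t,\,\int_0^tf_x(\hat x,\hat u,\cdot)\Bigr).$$

The matrix variable $q$ will ensure that the limiting adjoint equation is the one belonging to $\hat u$. We regard $h_j$ as a function of $z$, and $\Gamma_j$ as a function of $(z,v)$.

By compactness, there are tangent fields $X_1,\dots,X_N$ such that

$$b_j(z,v)=\bigl(\Gamma_j,\ \partial_v\Gamma_jX_1,\ \dots,\ \partial_v\Gamma_jX_N\bigr)$$

is non-zero for $z=\hat z(t)$, $t\in S\cap\hat Z_j$, $v\in U$. We can therefore cover $S\cap\bigcup\hat Z_j$ by the relative interiors of finitely many closed intervals $I\subset[0,T]$, called *regular intervals*, with the following property. For each $I$ there is an index $j$ such that $I$ meets no other contact set and

$$|b_j(\hat z(t),v)|\ge2c>0\quad\text{on }I\times U.\tag{6}$$

Let $\delta\in(0,1/2]$, to be fixed in Lemma 4. For $\omega=(v,a)\in U\times R^{N+1}$, define

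$$\Theta(\omega)=\exp(\delta\sin a_1X_1)\circ\dots\circ\exp(\delta\sin a_NX_N)(v)\in U,$$

$$F(z,\omega)=(1+\delta\sin a_0)\,\tilde f(z,\Theta(\omega)),\qquad G_j(z,\omega)=\nabla h_j(z)F(z,\omega).$$

Fix a probability measure with support $U$. For $\varepsilon>0$, let $\nu$ be its product with the centered Gaussian measure of covariance $\varepsilon\,\mathrm{Id}$ on $R^{N+1}$. A *control density* is a measurable $\rho(t,\omega)\ge0$ with $\int\rho(t,\cdot)\,d\nu=1$. We write $\langle\phi\rangle=\int\phi\,\rho(t,\cdot)\,d\nu$ and consider trajectories

$$z'=\langle F(z,\cdot)\rangle,\qquad\tau(0)=0,\qquad q(0)=0,\qquad\|z-\hat z\|_\infty\le\delta_0.\tag{7}$$

There are $\delta_0,K_0>0$, independent of $\varepsilon$ and $\delta$, such that every such trajectory satisfies

$$\max\Bigl\{\max_ig_i(x(0),x(T)),\ \max_{j,t}h_j(x(t))\Bigr\}+K_0|\tau(T)-T|\ge0.\tag{8}$$

Indeed, by the relaxation theorem [11, section 2.7], $z$ is a uniform limit of solutions of $z'=\kappa\tilde f(z,u)$ with the same initial value and measurable $\kappa\in[1/2,3/2]$, $u\in U$. Taking $\tau$ as time turns each of these into an admissible solution on $[0,\tau(T)]$. Cut it, or prolong it with a constant control, to $[0,T]$. This raises the maximum in (8) by at most $K_0|\tau(T)-T|$, and (O) gives (8).

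For $y\in W^{1,2}([0,T];R^s)$, put

$$w=y'-\langle G\rangle=(y-h(z))',\qquad g_j^*=h_j(x(0))-y_j(0),$$

$$\Phi=\varepsilon\log\Bigl(\sum_ie^{g_i/\varepsilon}+\sum_je^{g_j^*/\varepsilon}\Bigr).$$

The approximating problem is to minimize

$$J_\varepsilon=\Phi+K_0\sqrt{\varepsilon+(\tau(T)-T)^2}+\int_0^T\Bigl(|z-\hat z|^2+\frac{|w|^2}{2\varepsilon}+\varepsilon\langle\log\rho\rangle\Bigr)dt$$

over $x(0)$, $\rho$ and $y$, subject to (7) and $y_j\le0$ for all $j$. Note that $\langle\log\rho\rangle\ge0$.

**Lemma 2.** Minimizers exist for small $\varepsilon$. As $\varepsilon\to0$, they satisfy $z\to\hat z$ and $y\to h(\hat x)$ uniformly, and $\Phi\to0$.

**Proof.** Approximate $\hat u$ in $L^1$ by a $U$-valued step function. Replace each of its values by the normalized indicator of a small neighborhood in $U$, independently of $a$ and $\varepsilon$. Take $y_j=h_j(x)-\max_th_j(x(t))$, so that $w=0$. Letting $\varepsilon\to0$ and then refining the approximation, we find that $\limsup_{\varepsilon\to0}\inf J_\varepsilon\le0$.

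Along a minimizing sequence, $z$ is uniformly Lipschitz, $y$ is bounded in $W^{1,2}$, and the entropy bound makes $\rho$ weakly precompact in $L^1(dt\,d\nu)$. The relations (7) pass to the limit and $J_\varepsilon$ is lower semicontinuous, so a minimizer exists.

Since $y_j\le0$, we have $\max_th_j(x(t))\le g_j^*+\int|w|$. By (8), the first two terms of $J_\varepsilon$ therefore have sum at least

$$-\int|w|\ \ge\ -\varepsilon T-\int\frac{|w|^2}{4\varepsilon}.$$

It follows that $z-\hat z\to0$ and $w\to0$ in $L^2$. Hence $z\to\hat z$ uniformly and $\Phi\to0$. As $g_j^*\le\Phi$ and $\max_th_j(\hat x(t))=0$, also $g_j^*\to0$. This gives the convergence of $y$. □

We now fix a minimizer for each small $\varepsilon$, so that the last inequality in (7) is strict. Put

$$Z_j=\{y_j=0\},\qquad\eta_i=e^{(g_i-\Phi)/\varepsilon},\qquad\eta_j^*=e^{(g_j^*-\Phi)/\varepsilon}.$$

The numbers $\eta_i,\eta_j^*$ have sum 1. Below, $K$ and the constants in $O(\cdot)$ are independent of $\varepsilon$, except in expansions for fixed $\varepsilon$.

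**Lemma 3.** (i) There are measures $\mu_j\ge0$ on $Z_j$, of mass $\eta_j^*$, such that $w_j=-\varepsilon r_j$ almost everywhere, where $r_j(t)=\mu_j([t,T])$.

(ii) There is a Lipschitz row vector $p$ such that, with $H=pF+\sum r_jG_j$,

$$-p'=\langle H_z\rangle+2\,{}^t(z-\hat z),\qquad\rho=\frac{e^{-H/\varepsilon}}{\int e^{-H/\varepsilon}d\nu}.\tag{9}$$

The $x$-part of $p$ equals $-\sum\eta_i\partial_0g_i-\sum\eta_j^*\nabla h_j$ at $0$ and $\sum\eta_i\partial_1g_i$ at $T$. Its $q$-part vanishes at $T$. The functions $z',p,p',r$ are bounded independently of $\varepsilon$ and $\delta$.

(iii) Let $\alpha\in L^2(\rho\,d\nu\,dt)$ satisfy $\langle\alpha\rangle=0$, and suppose that

$$\zeta'=\langle F_z\rangle\zeta+\langle\alpha F\rangle,\qquad\zeta(0)=\zeta(T)=0.$$

Let $\sigma_j\in W^{1,2}$ vanish on $Z_j\cup\{0\}$. Then

$$\int_0^T\Bigl(\varepsilon\langle\alpha^2\rangle+\frac1\varepsilon\sum_j\bigl(\sigma_j'-\langle\partial_zG_j\rangle\zeta-\langle\alpha G_j\rangle\bigr)^2+2\langle\alpha H_z\rangle\zeta+K|\zeta|^2\Bigr)\ge0.\tag{10}$$

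**Proof.** Put $r=-w/\varepsilon$. Varying $y_j$ gives $\int r_j\sigma'+\eta_j^*\sigma(0)\le0$ whenever $\sigma\le-y_j$. Thus the left side equals $\int\sigma\,d\mu_j$ for a non-negative measure on $Z_j$, which gives (i).

Define $p$ by the differential equation in (9), with $p(T)$ equal to the gradient in $z(T)$ of the first two terms of $J_\varepsilon$. The bounds follow from Gronwall's inequality, and varying $x(0)$ gives the initial condition. Varying $\rho$ along segments and using convexity of the entropy, we see that $\rho$ minimizes $\iint(H+\varepsilon\log\rho)\rho\,d\nu\,dt$ with $H$ held fixed. By Jensen's inequality, the unique minimizer is the density in (9).

For (iii), suppose first that $\alpha$ is bounded and that $\sigma_j$ vanishes near $Z_j$. For small $\theta$ we may replace $(\rho,y)$ by $((1+\theta\alpha)\rho,\ y+\theta\sigma)$. Denote increments by $\Delta$. Then $\Delta z=\theta\zeta+O(\theta^2)$, and in particular $\Delta z(T)=O(\theta^2)$. Using $\int r_j\sigma_j'=0$ and integrating $(p\,\Delta z)'$, we obtain

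$$\Delta J_\varepsilon=\int\Bigl(\Delta\langle H\rangle-\langle H_z\rangle\Delta z+|\Delta z|^2+\frac{|\Delta w|^2}{2\varepsilon}+\varepsilon\Delta\langle\log\rho\rangle\Bigr)+o(\theta^2),$$

where $p$ and $r$ are held fixed in $H$. By (9),

$$\varepsilon\Delta\langle\log\rho\rangle=-\theta\langle\alpha H\rangle+\tfrac12\theta^2\varepsilon\langle\alpha^2\rangle+o(\theta^2).$$

The first-order terms cancel. The coefficient of $\theta^2/2$ is the left side of (10), with $\langle H_{zz}\rangle(\zeta,\zeta)+2|\zeta|^2$ in place of $K|\zeta|^2$. This proves (10) in the present case.

The general case follows by density. Bounded $\alpha$ remain dense under the finitely many continuous linear conditions $\zeta(T)=0$. Moreover, $\operatorname{sgn}\sigma_j\,(|\sigma_j|-1/k)_+$ vanishes near $Z_j$ and tends to $\sigma_j$ in $W^{1,2}$. □

Fix a regular interval $I$ and its index $j$, and drop this index from $y_j,r_j,G_j,b_j$. For small $\varepsilon$, Lemma 2 shows that $|b(z(t),v)|\ge c$ on $I\times U$. It also shows that $y_i<0$ on $I$ for $i\ne j$, so these $r_i$ are constant there.

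**Lemma 4.** If $\delta$ is fixed sufficiently small, the following hold for all small $\varepsilon$.

(i) The function $r$ is Lipschitz on the interior of $I$, and $y'=0$ at the points of $Z_j$ in this interior.

(ii) There is a function $\beta(t,\omega)$ such that, on $I$,

$$\langle\beta\rangle=0,\qquad\langle\beta G\rangle=1,\qquad\varepsilon\langle\beta^2\rangle+|\langle\beta F\rangle|+|\langle\beta H_z\rangle|\le K.\tag{11}$$

**Proof.** By (9), $y'=\langle G\rangle-\varepsilon r=Y(z,p,r)$, where $Y$ is of class $C^1$ and

$$Y_r=-\varepsilon^{-1}\bigl(\langle G^2\rangle-\langle G\rangle^2\bigr)-\varepsilon\le-\varepsilon.$$

At an interior point $t\in Z_j$, the function $y$ has a maximum, so $Y(z,p,r(t-))\ge0\ge Y(z,p,r(t+))$. Since $r(t-)\ge r(t+)$, it follows that $r$ is continuous at $t$ and $Y=0$ there. Consequently $r$ is Lipschitz on the set of these points, with a constant depending on $\varepsilon$. It is constant on each complementary interval, which proves (i).

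Put $W=H+|a|^2/2$. For fixed $v$, the measure $\rho\,d\nu$ is proportional to $e^{-W/\varepsilon}da$. Hence

$$\langle\phi W_a\rangle=\varepsilon\langle\phi_a\rangle\tag{12}$$

for functions $\phi$ which, together with $\phi_a$, have polynomial growth in $a$. The definition of $F$ gives $|H_a|\le K\delta$ and $|G_a-\delta b|\le K\delta|a|$, with $K$ independent of $\delta$. Taking the coordinates of $a$ in (12), we obtain

$$\langle|a|^2\rangle\le2(N+1)\varepsilon+K^2\delta^2.$$

We can thus fix $\delta$, for all the regular intervals at once, so that $\langle b\cdot G_a\rangle\ge\delta c^2/2$ for small $\varepsilon$.

Let $\beta_0=b\cdot W_a/\varepsilon$. As $b$ does not depend on $a$, (12) gives

$$\langle\beta_0\phi\rangle=\langle b\cdot\phi_a\rangle,\qquad\varepsilon\langle\beta_0^2\rangle=\langle W_{aa}(b,b)\rangle\le K.$$

Therefore $\beta=\beta_0/\langle b\cdot G_a\rangle$ satisfies (11). □

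**Lemma 5.** The density $\lambda=-r'$ of $\mu_j$ on the interior of $I$ satisfies $\int_I\lambda^2\le K$.

**Proof.** Since $\lambda=0$ off $Z_j$, it suffices to bound $\int_Z\lambda^2$ uniformly for $Z=Z_j\cap[t_-,t_+]$, where $t_-<t_+$ are points of $Z_j$ interior to $I$.

We first verify Condition 1. Let $\mathscr V$ consist of the square integrable pairs $e=(\alpha(t,\omega),\gamma(t))$ on $[t_-,t_+]$ such that $\langle\alpha\rangle=0$ and

$$\sigma(t)=\int_{t_-}^t\bigl(\langle\alpha G\rangle+\gamma\bigr)$$

vanishes on $Z$. We identify $e$ with $(\sqrt{\varepsilon\rho}\,\alpha,\ \gamma/\sqrt\varepsilon)$, which takes values in $L^2(\nu)\times R$. Thus

$$|e|^2=\varepsilon\langle\alpha^2\rangle+\gamma^2/\varepsilon.$$

Put $k=\langle G_z\rangle$, and let $M'=(\langle F_z\rangle-\langle\beta F\rangle k)M$ with $M(t_-)=\mathrm{Id}$. The matrices $M,M^{-1},M'$ are uniformly bounded. Define

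$$Ae=M^{-1}\langle\alpha F\rangle,\qquad{}^t(Be)=\bigl(\langle\alpha H_z\rangle-\varepsilon\langle\alpha\beta\rangle k\bigr)M.$$

These objects have the cut-off properties required in section 2.

Suppose that $\xi_e(t_+)=0$, and put $\zeta=M\xi_e$. Apply (10) to the variation $\alpha-(k\zeta)\beta$, with $\sigma_j=\sigma$ and $\sigma_i=\nabla h_i(z)\zeta$ for $i\ne j$, all extended by zero. The squared terms with $i\neq j$ vanish, and the one with index $j$ is $\gamma^2$. Expanding the other terms and using (11) gives (1).

We next construct $\bar e$ by differentiating the minimizer in time. By (9) and Lemma 4, the functions $z',p',y'$ are Lipschitz on $[t_-,t_+]$, and $\partial_t\rho=\alpha_*\rho$, where

$$\alpha_*=-\bigl(\dot H-\langle\dot H\rangle\bigr)/\varepsilon,\qquad\dot H=H_zz'+p'F-\lambda G.$$

Differentiation gives

$$\begin{aligned}
z''&=\langle F_z\rangle z'+\langle\alpha_*F\rangle,\\
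-p''&=\langle\alpha_*H_z\rangle+O(1+\lambda),\\
y''&=kz'+\langle\alpha_*G\rangle+\varepsilon\lambda.
\end{aligned}\tag{13}$$

Put $\bar\alpha=\alpha_*+(kz')\beta$ and $\bar e=(\bar\alpha,\varepsilon\lambda)$. By (13) the associated $\sigma$ is $y'$, so $\bar e\in\mathscr V$. Also, $\bar\xi=M^{-1}z'$ satisfies $\bar\xi'=A\bar e$. From (11),

$$\varepsilon\langle\bar\alpha\beta\rangle=-\langle\beta\dot H\rangle+O(1)=\lambda+O(1).\tag{14}$$

It follows that

$${}^t(B\bar e)=-p''M+O(1+\lambda).\tag{15}$$

Thus $A\bar e$ and $B\bar e$ are bounded for each $\varepsilon$. Since $\int\lambda\le1$ and $p'$ is uniformly bounded, integration by parts shows that $\bar\pi=\int_{t_-}^tB\bar e$ is uniformly bounded.

We have $\lambda y''=0$ almost everywhere, because $y'=0$ on $Z$ and $\lambda=0$ off $Z$. Hence (13) gives

$$\varepsilon\langle\alpha_*^2\rangle=-\langle\alpha_*\dot H\rangle=p''z'-p'z''-\varepsilon\lambda^2+O(1+\lambda).$$

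By (11) and (14), replacing $\alpha_*$ by $\bar\alpha$ changes the left side by $O(1+\lambda)$. Together with (15), this yields

$$|\bar e|^2+2\bar\xi\cdot B\bar e=-(p'z')'+O(1+\lambda).$$

So (2) holds with a constant independent of $\varepsilon$ and $t_\pm$, and Lemma 1 gives $\int_Z|\bar e|^2\le K$. Finally, (11), (14) and the Cauchy–Schwarz inequality give $\lambda\le K(1+|\bar e|)$. □

## 5. Necessary Conditions for Optimal Solutions

In this section, we pass to the limit. The assumptions of section 3 remain in force.

**Theorem 1.** Let $(\hat x,\hat u)$ be an optimal solution of (OCP) or (TOCP) on $[0,T]$, and let $S$ be a compact set of regular times. Then there is a system of multipliers satisfying (M1)–(M3) such that the restriction of each $\mu_j$ to $S\cap(0,T)$ has a square integrable density.

**Proof.** Take a sequence $\varepsilon\to0$ along which the $\eta_i$ converge, the $\mu_j$ converge weakly\*, and $p$ converges uniformly. Then $r_j$ converges boundedly at $0$ and at every point which is not an atom of the limit measure. The identity $\sum\eta_i+\sum\mu_j([0,T])=1$ is preserved. By Lemma 2, $\eta_i\to0$ for each inactive endpoint constraint, and the limit of $\mu_j$ is supported in $\hat Z_j$. This gives (M1).

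Put $P=p+\sum r_j\nabla h_j(z)$, so that $H=PF$. By (9),

$$dP=-\bigl(P\langle F_z\rangle+2\,{}^t(z-\hat z)\bigr)dt-\sum\nabla h_j\,d\mu_j.$$

The $q$-part of $P$ tends uniformly to zero, since $F$ and $h$ do not depend on $q$. Therefore the $x$-part $\psi$ satisfies

$$\psi(t)=\sum\eta_i\partial_1g_i+\int_t^T\psi q'+\sum\int_{[t,T]}\nabla h_j\,d\mu_j+o(1),\qquad\psi(0)=-\sum\eta_i\partial_0g_i.$$

Because $z\to\hat z$, the bounded functions $q'$ converge weakly\* to $f_x(\hat x,\hat u,\cdot)$. We obtain (M2) at $0$ and off a countable set, and then everywhere by left continuity.

Fix $v\in U$. Each neighborhood of $(v,0)$ has $\nu$-measure bounded below as $\varepsilon\to0$. Hence, uniformly in $t$,

$$Pz'=\langle H\rangle\le\langle H+\varepsilon\log\rho\rangle=-\varepsilon\log\int e^{-H/\varepsilon}d\nu\le P\tilde f(z,v)+o(1).$$

In the weak limit, the $\tau$-parts cancel and the $q$-parts vanish. Letting $v$ run through a countable dense subset of $U$ gives (M3).

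By Lemma 5, the limit measures have square integrable densities on the interior of each regular interval. These finitely many interiors cover the contact times in $S\cap(0,T)$. □

The conclusion of [8, Theorems 1 and 2] now follows from pointwise hypotheses.

**Corollary 1.1.** Let $(\hat x,\hat u)$ be an optimal solution of (OCP) or (TOCP) for which every time is regular. Then there is a system of multipliers with

$$d\mu_j=\lambda_j\,dt\ \text{ on }(0,T),\qquad\lambda_j\in L^2(0,T),\qquad\psi\in W^{1,2}(0,T).$$

Suppose in addition that, if $T\in\hat Z_j$, then $\Gamma_j(\hat x(T),v,T)<0$ for some $v\in U$. Then the numbers $\eta_i$ are not all zero.

**Proof.** The first assertion is Theorem 1 with $S=[0,T]$.

Suppose that all $\eta_i$ vanish. Let $t_1$ be the last point of the support of $\sum\mu_j$, and let $j$ be the index active at $t_1$. Then

$$\min_{v\in U}\Gamma_j(\hat x(t_1),v,t_1)<0.\tag{16}$$

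For $t_1=T$ this is assumed. For $t_1<T$, feasibility shows that the minimum is at most zero, and (R) excludes zero.

If $t_1=0$, then (M2) gives $\nabla h_j(\hat x(0))=0$, contrary to (16). If $t_1>0$, then (M2) gives $\psi(t)/\mu_j([t,T])\to\nabla h_j(\hat x(t_1))$ as $t\uparrow t_1$. By (M3) and (16), $h_j(\hat x)$ is strictly decreasing just before $t_1$. As it vanishes at $t_1$, this contradicts feasibility. □

## 6. Examples and Concluding Remarks

In this section, we show that the exponent in Theorem 1 is best possible and that optimality cannot be replaced by (M1)–(M3).

In both examples $T=1$, the only state constraint is $x_1\le0$, the endpoints are free, and the cost is $x_2(1)-x_2(0)$. Put

$$\delta_k=2^{-k^2},\qquad\varepsilon_k=2^{-k^3},\qquad I_k=[2^{-k},2^{1-k}].$$

On $I_k$ we use the coordinate $\sigma=2^{k+1}t-3\in[-1,1]$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Coefficients are prescribed on $I_k$ for all sufficiently large $k$ and vanish elsewhere. They are of class $C^\infty$, because their amplitudes decrease faster than every power of $2^{-k}$.

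**Example 1.** *An optimal solution, regular at all times, whose multiplier belongs to no $L^p$ with $p>2$.*

Consider

$$x_1'=u_1-a(t)u_2,\qquad x_2'=\tfrac12u_1^2-b(t)u_2-x_1,\qquad U=[-1,1]\times[0,1],$$

where $a=\varepsilon_k\chi(\sigma)$ and $b=\delta_k\sigma\chi(\sigma)$ on $I_k$. At a zero of $\Gamma=u_1-au_2$ we have $|u_1|<1$, so (R) holds.

Let $\hat u_2=\min\{1,b_+/a^2\}$ where $a>0$, and $\hat u_2=0$ elsewhere. Put $\hat u_1=a\hat u_2$ and $\hat x_1=0$. On $I_k$,

$$\hat u_1=\min\{\varepsilon_k\chi(\sigma),\ \delta_k\sigma_+/\varepsilon_k\}.$$

This function is continuous, vanishes at $0$ and $1$, and is locally Lipschitz on $(0,1]$ with $\hat u_1'\ge-1$. It is therefore absolutely continuous, and $\lambda=1+\hat u_1'\ge0$.

For a feasible solution we have $\lambda x_1\le0$, so its cost is at least

$$\int_0^1\bigl(\tfrac12u_1^2-bu_2+\hat u_1'x_1\bigr)=\int_0^1\bigl(\tfrac12u_1^2-\hat u_1u_1+(a\hat u_1-b)u_2\bigr).$$

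The last integrand is minimized by $\hat u$, and equality holds when $x_1=0$. Thus $(\hat x,\hat u)$ is optimal.

For any system of multipliers, $\psi_2=\eta_0$, and (M3) gives $\psi_1=-\eta_0\hat u_1$ almost everywhere. By (M2), $d\mu=\eta_0\lambda\,dt$, and so $\eta_0>0$. On the part of $I_k$ where $0<\sigma<\varepsilon_k^2/\delta_k$, we have $\lambda\ge2^{k+1}\delta_k/\varepsilon_k$. Hence

$$\int_{I_k}\lambda^p\ge\delta_k^{p-1}\varepsilon_k^{2-p}\to\infty\qquad\text{for every }p>2.$$

The same intervals show that $\psi$ has no Hölder exponent greater than $1/2$.

**Example 2.** *A feasible solution satisfying (M1)–(M3), regular at all times, whose multiplier belongs to no $L^p$ with $p>1$.*

For $0<e<1/4$, we first construct Lipschitz periodic functions $X,P,W$ such that

$$X'=W-\tfrac12,\qquad P'=\operatorname{sgn}X-XW^2,\qquad W\in\operatorname*{argmin}_{0\le w\le1}\,(P+X^2W)w.\tag{17}$$

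Starting from $(X,P,W)=(e,0,0)$, one period consists of four arcs.

1. Keep $W=0$ for time $4e$. Then $X$ goes from $e$ to $-e$, and $P$ is positive until it returns to $0$.
2. Put $P=-X^2W$ and solve $X'=W-\frac12$, $X^2W'=-\operatorname{sgn}X+XW(1-W)$ until $W$ reaches $1$.
3. Keep $W=1$ for time $4e$. Then $X$ goes from $-e$ to $e$, and $P+X^2$ is negative until it returns to $0$.
4. Follow the equations of the second arc until $W$ returns to $0$.

On the second and fourth arcs, $|X|-X^2W(1-W)/2$ has the constant value $e$. Thus $e\le|X|\le2e$ there, with $|X|=e$ at the ends, and each of these arcs lasts at most $8e^2$. So the orbit closes, (17) holds, and the period is at most $12e$.

The product $Q=XW$ satisfies $Q'\le1/2$. On each of the second and fourth arcs it decreases by $e$, and

$$Q'=-1/|X|+W/2\le-1/(4e).\tag{18}$$

Now take $U=[-1,1]\times[0,1]\times[-1,1]$ and

$$\begin{aligned}
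x_1'&=u_1+\theta(t)x_3u_2,\\
x_2'&=\tfrac12u_1^2+\theta(t)^2x_3u_3-x_1,\\
x_3'&=\theta(t)^2\bigl(u_2-\tfrac12\bigr)+c(t).
\end{aligned}$$

On $I_k$, let $\theta=\theta_k\chi(\sigma)$, where $\theta_k\in[\delta_k,2\delta_k]$ is chosen so that $\int_{I_k}\theta^2$ is a multiple of the period for $e=\varepsilon_k$. Let $c$ be a multiple of a fixed bump function in $3/4<\sigma<1$, with $\int_{I_k}c=\varepsilon_{k-1}-\varepsilon_k$.

For $\sigma\le3/4$, let $(\hat x_3,\psi_3,\hat u_2)$ be $(X,P,W)$ evaluated at $\int_{2^{-k}}^t\theta^2$. Elsewhere, let $\hat x_3'=c$ and $\psi_3=\hat u_2=0$. Put

$$\hat x_1=0,\qquad\hat u_3=-\operatorname{sgn}\hat x_3,\qquad\psi_1=-\hat u_1=\theta\hat x_3\hat u_2,\qquad\psi_2=1,\qquad\lambda=1-\psi_1'.$$

Since $|\theta\hat x_3|<1$, all times are regular. Since $\psi_1'=\theta'Q+\theta^3Q'\le1$, the function $\psi_1$ is absolutely continuous and $\lambda\ge0$, as in Example 1. By (17), conditions (M1)–(M3) hold with $\eta_0=1$ and $d\mu=\lambda\,dt$. As before, every system of multipliers has $d\mu=\eta_0\lambda\,dt$ with $\eta_0>0$.

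For large $k$, the part $|\sigma|\le1/2$ of $I_k$ contains at least $2^{-k}\theta_k^2/(48\varepsilon_k)$ arcs on which (18) holds. On each of them, $\int\lambda\ge\theta_k\varepsilon_k$ and $\lambda\ge\theta_k^3/(4\varepsilon_k)$. Therefore

$$\int_{I_k}\lambda^p\ge\frac{2^{-k}\theta_k^3}{48}\Bigl(\frac{\theta_k^3}{4\varepsilon_k}\Bigr)^{p-1}\to\infty\qquad\text{for every }p>1.$$

We close with some remarks. Theorem 1 uses only the local property (O), so the solution in Example 2 is not even a strong local minimizer. The existence of square integrable multipliers at regular times is thus a necessary condition for optimality which the maximum principle does not contain.

The theorem asserts that one such system of multipliers exists; it makes no claim about the others when multipliers are not unique. We have not treated endpoint equality constraints, or times at which several state constraints are active. At such times the proof of Lemma 5 does not apply, because a variation cut off at a contact time of one constraint need not remain admissible for another.
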